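\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bn}{\mathbf{n}}

\title{On the Sharp Cost of Vorticity in\\ Euler Integration for Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of sampling from a flow matching model is the number $N$ of steps used to integrate its velocity field. Tao and Choi bounded the Euler error by an expression that is exponential in the strain $S$ and linear in the vorticity $\Omega$, the symmetric and antisymmetric parts of the Jacobian. We determine the \emph{true dependence on vorticity} for fields with bounded strain, speed and time derivative, keeping the same exponential factor. First, the linear dependence improves to $\sqrt{\log\|\Omega\|}$, and it saturates: for any vorticity, the error is $O(\sqrt{\log\log N}/N)$. The bound holds for every $N$, has no remainder term, and has a dimension-free constant. Second, the bound is sharp. In every dimension $d\ge3$ we construct smooth fields that attain it, jointly in $N$ and in the size of the vorticity, while in the plane the worst-case error is $\Theta(1/N)$. Third, the iterated logarithm comes from rare starting points. For Gaussian initial noise and fields of linear growth, the Wasserstein error is $O(\sqrt{d\log(2d)}/N)$, with no assumption on the vorticity or on the Lipschitz constant.
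\end{abstract}

% ============================================================
\section{Introduction}
% ============================================================

Flow matching~\citep{lipman,liu} produces a sample by solving $\dot x=v(t,x)$ from a random starting point. Each solver step costs one network evaluation, so it is useful to know which features of $v$ force the steps to be small.

\citet{tao} studied this question by splitting $\nabla_xv$ into strain $S$ and vorticity $\Omega$. Their main theorem bounds the error of Euler's method with step $h=T/N$ by
\begin{equation}
\|e_N\|\le \frac{h(M_t+M_S+M_\Omega)}{2\mu_+}\left(e^{\mu_+T}-1\right)+O(h^2),
\label{eq:tc}
\end{equation}
where $\mu_+$, $M_t$, $M_S$ and $M_\Omega$ bound $\lambda_{\max}(S)$, $\|\partial_tv\|$, $\|Sv\|$ and $\|\Omega v\|$. Both $M_\Omega$ and the remainder can be arbitrarily large when strain, speed and time derivative are all of unit size. This leaves a question open: \emph{once the strain is under control, how much error can vorticity really cause?}

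We answer it up to universal constants. Strain and vorticity are derivatives of the same field, so they cannot be chosen independently, and this has three consequences.
\begin{itemize}
\item \textbf{The local errors caused by vorticity mostly cancel.} Their total effect grows like the square root of the logarithm of the vorticity.
\item \textbf{The effect saturates.} No amount of vorticity costs more than a factor $\sqrt{\log\log N}$.
\item \textbf{What remains is three-dimensional.} It comes from rotation about the direction of motion, and it is absent in the plane.
\end{itemize}

\textbf{Contributions.}
\begin{enumerate}
\item A \textbf{vorticity-uniform error bound} (Theorem~\ref{thm:main}) that strengthens \eqref{eq:tc}, and a local version for unbounded fields (Proposition~\ref{prop:local}).
\item A \textbf{matching lower bound} in every dimension (Theorem~\ref{thm:sharp}), and an example showing that a bound on all of $S$ is needed (Proposition~\ref{prop:onesided}).
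\item \textbf{First-order convergence for Gaussian noise}, uniformly in the vorticity (Theorem~\ref{thm:gauss} and Corollary~\ref{cor:w2}).
\end{enumerate}

% ============================================================
\section{Background}
% ============================================================

\textbf{Euler Integration Error.} Let $v:[0,T]\times\R^d\to\R^d$ be $C^1$, and let $x(t)$ solve $\dot x=v(t,x)$. With $h=T/N$ and $t_n=nh$, the Euler iterates are $\hat x_{n+1}=\hat x_n+hv(t_n,\hat x_n)$, where $\hat x_0=x(0)=x_0$. The global error is $e_N=\hat x_N-x(T)$. We use the Euclidean norm for vectors and the operator norm for matrices. In our statements and proofs, $C$, $c$ and the constants in $O(\cdot)$ and $\asymp$ are universal. In particular they do not depend on $d$.

\textbf{Jacobian Decomposition.} Write $\nabla_xv=S+\Omega$ with $S$ symmetric and $\Omega$ antisymmetric. With suprema over $[0,T]\times\R^d$, the quantities in \eqref{eq:tc} are
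\[
\mu_+=\max\{0,\sup\lambda_{\max}(S)\},\quad M_t=\sup\|\partial_tv\|,\quad M_S=\sup\|Sv\|,\quad M_\Omega=\sup\|\Omega v\|.
\]
We denote the amplification factor by $G_T=(e^{\mu_+T}-1)/\mu_+$, with $G_T=T$ if $\mu_+=0$.

\textbf{Logarithmic Norm.} We use the classical stability estimate of Dahlquist and Lozinskii; see \citet{soderlind} and \citet[Section I.10]{hnw}. For a solution $x$, a piecewise $C^1$ curve $y$ and $s\le t$,
\begin{equation}
\|y(t)-x(t)\|\le e^{\mu_+(t-s)}\|y(s)-x(s)\|+\int_s^te^{\mu_+(t-r)}\|\dot y(r)-v(r,y(r))\|\,\dd r.
\label{eq:dahl}
\end{equation}

% ============================================================
\section{Main Results: Vorticity-Uniform Error Bound}
% ============================================================

\subsection{Saturation of the Vorticity Term}

Let $V=\sup\|v\|$ be the speed and $W=\sup\|\Omega\|$ the size of the vorticity. Fix any number
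\[
\sigma\ge\max\{\sup\|S\|,\,1/T\},\qquad\text{and set}\qquad K=M_t+\sigma V.
\]
Thus $K$ is the natural upper bound for $M_t+M_S$. We allow $W$ and $M_\Omega$ to be infinite.

\begin{theorem}[Global Error with Sharp Vorticity Dependence]
\label{thm:main}
Let $v$ be $C^1$ with $\sigma$ and $K$ finite. For every $x_0$ and every $N\ge1$,
\begin{equation}
\|e_N\|\le h\,G_T\,\min\left\{\frac{M_t+M_S+M_\Omega}{2},\ CK\ell\right\},
\label{eq:main}
\end{equation}
where
\[
\ell=1\quad\text{if }d\le2,\qquad\qquad
\ell=\sqrt{\log\big(e+\min\{W/\sigma,\ \log N\}\big)}\quad\text{if }d\ge3.
\]
\end{theorem}

The first entry of the minimum is \eqref{eq:tc} without its remainder, and it follows from a textbook argument. The second entry is the new result.

Its proof has three parts, which we describe for $\sigma=K=T=1$. First, bounded strain forces the velocity $u(t)=v(t,x(t))$ along a trajectory to satisfy $\|u(t+\tau)+u(t-\tau)-2u(t)\|\le C\tau$. The local error is therefore $\frac h2(u(t_{n+1})-u(t_n))+O(h^2)$, uniformly in $\Omega$. Second, these errors would telescope if the flow did not rotate them. At distance $h$ from the trajectory the rate of rotation is at most of order $\Lambda=1+\min\{W,\log N\}$, so the frequencies of $u$ above $\Lambda$ do telescope. Third, the remaining $O(1+\log\Lambda)$ dyadic frequency bands of $\dot u$ are bounded and orthogonal, which gives the square root. The full proof, with a separate argument for the plane, is in Appendix~\ref{app:upper}.

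\begin{corollary}[Three Vorticity Regimes]
\label{cor:regimes}
Under the assumptions of Theorem~\ref{thm:main}:

\textbf{(A) Planar flows, any vorticity:} $\|e_N\|\le ChKG_T$.

\textbf{(B) Any dimension, finite vorticity:} $\|e_N\|\le ChKG_T\sqrt{\log(e+W/\sigma)}$.

\textbf{(C) Any dimension, any vorticity:}
\[
\boxed{\|e_N\|\le ChKG_T\sqrt{\log(e+\log N)}.}
\]
\end{corollary}

In terms of function evaluations, put $n=TKG_T/\epsilon$. For large $n$, Regime C shows that $O(n\sqrt{\log\log n})$ steps give accuracy $\epsilon$, whatever the Lipschitz constant of $v$.

\begin{remark}[Size of the Gain]
Take $T=1$, $\omega\ge1$ and the planar field $v(x)=\be_1+\omega\chi(\|x\|)x^\perp$. Here $\chi$ is a smooth cutoff that equals $1$ near $0$, vanishes for $r\ge1/\omega$ and satisfies $|r\chi'(r)|\le1/\omega$. Then $V\le2$, $\|S\|\le1$ and $M_\Omega\ge\omega$. The leading term of \eqref{eq:tc} is at least $\omega h/2$, while \eqref{eq:main} is $O(h)$ for every $\omega$.
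\end{remark}

The bounds on $v$ are needed only near the trajectory.

\begin{proposition}[Local Version]
\label{prop:local}
Let $v$ be any $C^1$ field and $x$ a solution on $[0,T]$. Take all suprema over the tube $\{(t,y):\|y-x(t)\|\le\rho\}$, and choose $\sigma$ so that also $\sigma\ge20V/\rho$. If $\sigma h\le1$, then $\|e_N\|\le ChKG_T\ell$ whenever the right side is at most $\rho/5$.
\end{proposition}

\subsection{Sharpness}

For $m,w\in[1,\infty]$, let $\mathcal E_d(N,m,w)$ be the supremum of $\|e_N\|$ over all starting points and all smooth, globally Lipschitz fields on $[0,1]\times\R^d$ with
\[
\|v\|\le1,\qquad\|\partial_tv\|\le1,\qquad\|S\|\le1,\qquad M_\Omega\le m,\qquad W\le w.
\]

\begin{theorem}[Exact Worst-Case Order]
\label{thm:sharp}
For all $N\ge1$ and $m,w\in[1,\infty]$,
\[
\mathcal E_d(N,m,w)\asymp
\begin{cases}
\dfrac1N,&d\le2,\\[2ex]
\dfrac1N\min\Big\{m,\ \sqrt{\log\big(e+\min\{w,\log N\}\big)}\Big\},&d\ge3.
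\end{cases}
\]
\end{theorem}

\begin{proof}[Proof sketch.]
We bend a trajectory at $J$ widely separated frequencies, so that its curvature has size $\sqrt J$ while the surrounding field has bounded strain. The local errors alternate in sign and would cancel. We then wrap a thin vortex around the trajectory, which twists the accumulated error back and forth in step with the curvature. The errors now add up to $c\sqrt J/N$. Bounded strain forces the core of the vortex to have radius about $\exp(-C16^J)$, and the Euler iterates stay inside it for $J$ up to order $\log\log N$. See Appendix~\ref{app:lower}.
\end{proof}

Theorem~\ref{thm:main} uses only $\lambda_{\max}(S)$ in the exponent, but it uses $\|S\|$ in the prefactor. The term $M_\Omega$ cannot simply be deleted from \eqref{eq:tc}, even at bounded speed.

\begin{proposition}[One-Sided Strain Is Not Enough]
\label{prop:onesided}
Let $T=1$. For every $N$ there are a $C^2$ Lipschitz field on $\R^2$ with $\mu_+=M_t=0$, $M_S\le1$ and $V\le2$, and a starting point, such that $\|e_N\|\ge\sqrt h/5$.
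\end{proposition}

% ============================================================
\section{Gaussian Noise: First-Order Convergence}
% ============================================================

A sampler starts from a random point, which is unlikely to lie in a very thin vortex. This removes the iterated logarithm.

\begin{theorem}[Gaussian Starting Points]
\label{thm:gauss}
In the setting of Theorem~\ref{thm:main}, let $x_0\sim\mathcal N(0,I_d)$ and $\Delta=d+\sigma T+\log(1+K/\sigma^2)$. For every $N\ge1$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
\|e_N\|\le ChKG_T\sqrt{\log(\Delta/\varepsilon)}.
\]
\end{theorem}

\begin{proof}[Proof sketch.]
The proof of Theorem~\ref{thm:main} needs only the time integral of the rotation rate near the exact trajectory. Korn's inequality bounds this rate in $L^p$, and bounded strain bounds the density of $x(t)$. The resulting loss is polynomial in $\Delta/\varepsilon$, and it enters under $\sqrt{\log}$. See Appendix~\ref{app:gauss}.
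\end{proof}

Velocity fields in flow matching often grow linearly in $x$. Both theorems extend to that case. Below, $\mathcal W_2$ is the Wasserstein distance.

\begin{corollary}[Wasserstein Error without a Lipschitz Bound]
\label{cor:w2}
Let $T=1$ and $L\ge1$, and let $v$ be $C^1$ with $\|S\|\le L$ and $\|v\|+\|\partial_tv\|\le L(\sqrt d+\|x\|)$. There is $C_L$, depending only on $L$, such that for every $x_0$,
\[
\|e_N\|\le C_L(\sqrt d+\|x_0\|)\frac{\sqrt{\log(e+\log N)}}N,
\]
and for $x_0\sim\mathcal N(0,I_d)$,
\[
\mathcal W_2\big(\mathrm{Law}(\hat x_N),\mathrm{Law}(x(1))\big)\le\big(\E\|e_N\|^2\big)^{1/2}\le C_L\frac{\sqrt{d\log(2d)}}N.
\]
\end{corollary}

% ============================================================
\section{Implications for Regularization}
% ============================================================

\citet{tao} recommend penalizing strain more heavily than vorticity. Theorem~\ref{thm:sharp} measures what a constraint on vorticity can add in the worst case. The irrotational field $v=t\be_1$ belongs to the class of that theorem and has error $1/(2N)$. Imposing $\Omega=0$ on the class therefore improves the worst-case error by a constant factor at most when $d\le2$, and by a factor of order $\sqrt{\log\log N}$ when $d\ge3$. This statement concerns uniform bounds on the strain, which a mean-square training penalty does not by itself guarantee.

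% ============================================================
\section{Related Work}
% ============================================================

\textbf{Numerical analysis of generative ODEs.}
The closest result is \eqref{eq:tc}. \citet{steph} obtains Wasserstein rates $\sqrt d/N$, up to logarithms, with a one-sided Lipschitz constant in the exponent and a full Lipschitz bound for the local error. That work also proves these bounds for the exact fields of weakly log-concave targets and treats their blow-up at the final time, which we do not address. \citet{claustre} bound the Euler error through the material derivative under a Lipschitz assumption. \citet{lox} study the classical principal error term, which retains cancellation but is asymptotic for a fixed smooth field. None of these estimates is uniform in the vorticity.

\textbf{Euler's method for non-Lipschitz fields.}
Order $1/2$ is known for dissipative fields; see \citet{css} for a general version. Logarithmic rates are known for Sobolev fields~\citep{ciampa}. Those classes are larger than ours. For bounded strain, combining \eqref{eq:dahl} with the known log-Lipschitz continuity of $v$ gives $O(\log N/N)$. We are not aware of an earlier bound that improves on this, or of an earlier lower bound above $1/N$.

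\textbf{Rigidity and Zygmund functions.}
We borrow several tools. That bounded strain allows only logarithmic variation of the rotation goes back to \citet{john}. The Zygmund and log-Lipschitz regularity of fields with bounded strain is due to \citet{reimann}; Lemma~\ref{lem:rigid} is a version with dimension-free constants. Treating the slopes of a Zygmund function as a dyadic martingale is standard; see \citet{anderson}. The products in our lower bound are those of \citet{salem}.

% ============================================================
\section{Discussion}
% ============================================================

\textbf{Higher-order solvers.}
The iterated logarithm is a property of Euler's method and not of the problem. Heun's method has error at most $ChKG_T$ in every dimension (Remark~\ref{rem:heun}).

\textbf{Limitations.}
We have not optimized $C$, so the results describe scaling and are not numerical predictions for a handful of steps. When $M_\Omega$ is small, the classical entry of \eqref{eq:main} is the better one. Theorem~\ref{thm:sharp} proves sharpness in $N$, $M_\Omega$ and $W$ with the other parameters of unit size, and its extremal field depends on $N$. We do not know whether the factor $\sqrt{\log(2d)}$ in Corollary~\ref{cor:w2} is needed. All results concern the integration of a given field and say nothing about learning error.

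% ============================================================
\section{Conclusion}
% ============================================================

When strain, speed and time variation are bounded, vorticity multiplies the worst-case Euler error only by the square root of its logarithm, and never by more than order $\sqrt{\log\log N}$. This is attained in three or more dimensions. In the plane, and for Gaussian starting points in any dimension, Euler's method is first order uniformly in the vorticity.

\appendix
% ============================================================
\section{Complete Proofs: Vorticity-Uniform Error Bound}
\label{app:upper}
% ============================================================

\subsection{The Classical Bound and Reductions}
\label{app:reduce}

Let $0=T_0<\dots<T_q=T$ be grid times. Restart the exact flow from the Euler iterate at time $T_{i-1}$, and let $\eta_i$ be its distance from the Euler iterate at time $T_i$. Transport each of these differences to time $T$ by the exact flow, as in \citet[Section II.3]{hnw}. By \eqref{eq:dahl} and $\mu_+\ge0$,
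\begin{equation}
\|e_N\|\le\sum_ie^{\mu_+(T-T_i)}\eta_i\le G_T\max_i\frac{\eta_i}{T_i-T_{i-1}}.
\label{eq:fan}
\end{equation}
Every solution has $\ddot x=\partial_tv+Sv+\Omega v$. For $T_i=t_i$ we therefore have $\eta_i\le\frac{h^2}2(M_t+M_S+M_\Omega)$, which proves the first bound in \eqref{eq:main}. This also settles $d=1$, where $\Omega=0$.

For the second bound we may assume $K>0$. Replace $v$ by $(\sigma/K)\,v(t/\sigma,Kx/\sigma^2)$. This multiplies $h$, $T$ and $G_T$ by $\sigma$, multiplies lengths by $\sigma^2/K$, and divides the Jacobian by $\sigma$. It thus suffices to prove $\|e_N\|\le ChG_T\ell$ when
\begin{equation}
\|v\|\le1,\qquad\|\partial_tv\|\le1,\qquad\|S\|\le1=\sigma,\qquad T\ge1.
\label{eq:norm}
\end{equation}
We set $v(t,\cdot)=v(T,\cdot)$ for $t>T$, so that solutions exist for all $t\ge0$.

Put $k=\lceil\log_2(1/h)\rceil$. Fix a universal $h_0\le1/2$ such that
\begin{equation}
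4k+2\le h^{-1/4}\qquad\text{for all }h\le h_0.
\label{eq:k}
\end{equation}
If $h>h_0$, then \eqref{eq:dahl} applied to the Euler polygon gives $\|e_N\|\le2G_T\le ChG_T$. So we assume $h\le h_0$.

Finally, split the grid into blocks of $\lceil1/h\rceil$ steps, merging any leftover steps into the last block. We call these blocks \emph{windows}. Their lengths lie in $[1,4]$. By \eqref{eq:fan}, it suffices to show that Euler's method, started on an exact solution, makes an error $O(h\ell)$ over one window.

\subsection{Rigidity of Fields with Bounded Strain}

\begin{lemma}
\label{lem:rigid}
Assume \eqref{eq:norm}, fix $(t,x)$, and let $D(y)=v(t,x+y)-v(t,x)$. For all $y,z\in\R^d$ and all integers $j\ge0$:

(a) $|\langle D(y),z\rangle+\langle D(z),y\rangle|\le\|y\|^2+\|z\|^2+\|y-z\|^2$;

(b) $\|D(y)+D(-y)\|\le8\|y\|$;

(c) $\|D(y)\|\le2^{-j}\|D(2^jy)\|+4j\|y\|\le2^{1-j}+4j\|y\|$;

(d) $\|D(y)\|\le C\|y\|^{3/4}$.
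\end{lemma}

\begin{proof}
Integrating $S$ along a segment gives $|\langle D(y)-D(z),y-z\rangle|\le\|y-z\|^2$. Use this for the pairs $(y,z)$, $(y,0)$ and $(z,0)$ to get (a).

Add (a) for $(y,z)$ and $(-y,z)$, where $\|z\|=\|y\|$. The terms containing $D(z)$ cancel, leaving $|\langle D(y)+D(-y),z\rangle|\le8\|y\|^2$. This proves (b).

At the base point $x+y$, (b) reads $\|D(2y)-2D(y)\|\le8\|y\|$. Hence consecutive terms of the sequence $2^{-i}D(2^iy)$ differ by at most $4\|y\|$, which gives (c). For (d), take $j=\lceil\log_2(1/\|y\|)\rceil$ if $0<\|y\|\le1$, and $j=0$ if $\|y\|>1$.
\end{proof}

Let $F_n(x)=x+hv(t_n,x)$ be the Euler map. By (c) with $j=k$,
\[
\|F_n(x+y)-F_n(x)\|^2\le(1+2h\mu_+)\|y\|^2+h^2(4k\|y\|+2h)^2\le(1+2h\mu_++32h^2k^2)\|y\|^2+8h^4.
\]
By \eqref{eq:k}, it follows that $\|F_n(x+y)-F_n(x)\|\le e^{\nu h}\|y\|+3h^2$, where $\nu=\mu_++\sqrt h\le2$.

For any sequence $(y_n)$, define its \emph{defects} $\delta_n=y_{n+1}-F_n(y_n)$. If $y_a=\hat x_a$, induction gives
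\begin{equation}
\|\hat x_b-y_b\|\le\sum_{a\le n<b}e^{\nu(t_b-t_{n+1})}\big(\|\delta_n\|+3h^2\big).
\label{eq:stab}
\end{equation}
Our task is to find a sequence close to the exact solution whose defects have a small sum.

\subsection{Local Truncation Error}

Fix any exact solution $x$. Write $u(t)=v(t,x(t))$, $x_n=x(t_n)$ and $u_n=u(t_n)$, and let $D_n$ be the function $D$ of Lemma~\ref{lem:rigid} at $(t_n,x_n)$.

\begin{lemma}
\label{lem:zyg}
For $0<\tau\le t$ we have $\|u(t+\tau)+u(t-\tau)-2u(t)\|\le C\tau$. Moreover,
\[
x_{n+1}-x_n=hu_n+O(h^{7/4})\qquad\text{and}\qquad x_{n+1}-x_n=\tfrac h2(u_n+u_{n+1})+O(h^2).
\]
\end{lemma}

\begin{proof}
The first claim is trivial for $\tau>1$, so let $\tau\le1$. By (d) and \eqref{eq:norm}, $\|u(t\pm\tau)-u(t)\|\le C\tau^{3/4}$. Integrating gives $x(t\pm\tau)=x(t)\pm\tau u(t)+O(\tau^{7/4})$, which is the second claim. Applying (d) again,
\[
u(t\pm\tau)=v\big(t,x(t)\pm\tau u(t)\big)+O(\tau+\tau^{21/16}).
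\]
Now (b) gives the first claim. Apply it at the midpoint $s$ of $[t_n,t_{n+1}]$. It shows that $\int_{t_n}^{t_{n+1}}u$ and $\frac h2(u_n+u_{n+1})$ both equal $hu(s)+O(h^2)$.
\end{proof}

Consequently, a sequence $y_n=x_n+z_n$ has defects
\begin{equation}
\delta_n=\tfrac h2(u_{n+1}-u_n)+z_{n+1}-z_n-hD_n(z_n)+O(h^2).
\label{eq:defect}
\end{equation}

\begin{remark}[Heun's Method]
\label{rem:heun}
By Lemma~\ref{lem:zyg} and (d), $v(t_{n+1},x_n+hu_n)=u_{n+1}+O(h^{21/16})$. So one step of Heun's method has error $O(h^2)$, and this is trivially true for $h>h_0$ as well. The argument for \eqref{eq:fan} then bounds its global error by $ChKG_T$ in the original units.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main} for $d\ge3$}

Define $\Lambda_n=h^{-1}\max_{\|y\|\le h}\|D_n(y)\|$. The next lemma holds in every dimension.

\begin{lemma}
\label{lem:shadow}
Let $I=[t_a,t_b]$ be a window and $Q_I=h\sum_{a\le n<b}\Lambda_n$. There is a sequence with $y_a=x_a$ and $y_b=x_b$ such that
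\[
\sum_{a\le n<b}\|\delta_n\|\le Ch\sqrt{\log(e+Q_I)}.
\]
\end{lemma}

\begin{proof}
Let $U_i$ be the piecewise linear interpolant of $u$ on the partition of $I$ into $2^i$ equal intervals. On each of these intervals, $U_{i+1}-U_i$ is a tent function whose height is half a second difference of $u$. By Lemma~\ref{lem:zyg},
\[
\|U_{i+1}-U_i\|\le C2^{-i},\qquad\|\dot U_{i+1}-\dot U_i\|\le C.
\]
The function $\dot U_{i+1}-\dot U_i$ has mean zero on each interval of level $i$, and $\dot U_0,\dots,\dot U_i$ are constant there. So these differences and $\dot U_0$ are mutually orthogonal in $L^2(I;\R^d)$. Since $\|\dot U_0\|\le2$, we obtain for every $J$
\begin{equation}
\sup_I\|u-U_J\|\le C2^{-J},\qquad\int_I\|\dot U_J\|\le C\sqrt{J+1}.
\label{eq:mart}
\end{equation}

Let $j=\lceil\log_2(e+Q_I)\rceil$ and $J=j+j_0$, where the universal integer $j_0$ is large enough that $\|u-U_J\|\le2^{-j}$. Set
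\[
z_n=-\tfrac h2\,(u-U_J)(t_n).
\]
Then $z_a=z_b=0$ and $\|2^jz_n\|\le h$. By (c),
\[
\|D_n(z_n)\|\le2^{-j}h\Lambda_n+4j2^{-j}h\le h(2^{-j}\Lambda_n+2).
\]
In \eqref{eq:defect}, the terms $\frac h2(u_{n+1}-u_n)+z_{n+1}-z_n$ add up to $\frac h2(U_J(t_{n+1})-U_J(t_n))$. Hence
\[
\sum_{a\le n<b}\|\delta_n\|\le\frac h2\int_I\|\dot U_J\|+h2^{-j}Q_I+Ch\le Ch\sqrt{J+1}.\qedhere
\]
\end{proof}

We have $\Lambda_n\le1+W$ by the mean value inequality, and $\Lambda_n\le4k+2$ by (c). Also $k\le1+\log_2N$, because $1/h\le N$. Thus $Q_I\le C(1+\min\{W,\log N\})$. By Lemma~\ref{lem:shadow} and \eqref{eq:stab}, the error over a window is $O(h\ell)$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:main} for $d=2$}

In the plane, the velocity and the error rotate at the same rate, and we use this to build a better sequence. Identify $\R^2$ with $\mathbb C$, and put $\omega_n=h^{-1}\operatorname{Im}D_n(h)$. By (c) and \eqref{eq:k}, $|\omega_n|\le h^{-1/4}$.

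\textbf{Step 1: the field is locally a rotation.} We claim that
\begin{equation}
D_n(y)=\ii\omega_ny+O(h)\qquad\text{for }|y|\le h.
\label{eq:rot}
\end{equation}
Let $\tilde D(y)=D_n(y)-\ii\omega_ny$. Multiplication by $\ii\omega_n$ is antisymmetric, so $\tilde D$ satisfies (a) and $|\langle\tilde D(y),y\rangle|\le|y|^2$. The number $\tilde D(h)$ is real, so $|\tilde D(h)|\le h$. Then (a) with $z=h$ gives $|\operatorname{Re}\tilde D(y)|\le7h$ for $|y|\le h$. In particular $|\tilde D(\ii h)|\le8h$. Now (a) with $z=\ii h$ gives $|\operatorname{Im}\tilde D(y)|\le14h$, proving \eqref{eq:rot}.

Since $u_{n+1}-u_n=D_n(x_{n+1}-x_n)+O(h)$, Lemma~\ref{lem:zyg} and \eqref{eq:rot} give
\begin{equation}
u_{n+1}=(1+\ii h\omega_n)u_n+O(h)=e^{\ii h\omega_n}u_n+O(h).
\label{eq:urot}
\end{equation}

\textbf{Step 2: the sequence.} Start with $\vartheta=0$ at the beginning of the window, and put $\vartheta^*_{n+1}=\vartheta_n+h\omega_n$. If $|\vartheta^*_{n+1}|<1$, set $\vartheta_{n+1}=\vartheta^*_{n+1}$. Otherwise set $\vartheta_{n+1}=0$ and call $n+1$ a \emph{reset}. In both cases $|\vartheta_{n+1}^*|\le2$. Let
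\[
z_n=-\tfrac{\ii h}2\,\vartheta_nu_n,\qquad\text{so that }|z_n|\le h/2.
\]
By \eqref{eq:urot} and $h^2\omega_n^2\le h$,
\[
-\tfrac{\ii h}2\vartheta^*_{n+1}u_{n+1}-z_n=-\tfrac{\ii h^2}2\omega_nu_n+\ii h\omega_nz_n+O(h^2).
\]
Insert this into \eqref{eq:defect}. Up to $O(h^2)$, the first term on the right cancels $\frac h2(u_{n+1}-u_n)$, and the second cancels $-hD_n(z_n)$. So $|\delta_n|\le Ch^2$, with an extra term of at most $h|u_{n+1}|$ when $n+1$ is a reset.

\textbf{Step 3: the cost of resets.} Let $b$ be a reset, let $a$ be the previous reset or the start of the window, and put $\tau=t_b-t_a$. Iterating \eqref{eq:urot} gives $u_b=e^{\ii\vartheta_b^*}u_a+O(\tau)$. Since $1\le|\vartheta_b^*|\le2$ and $2\sin\frac12>0.9$,
\[
|u_b-u_a|\ge0.9\,|u_a|-C\tau.
\]
On the other hand, $|u|$ is $2$-Lipschitz, because $\langle u,\dot u\rangle=\langle u,\partial_tv+Su\rangle$. Using the second-difference bound of Lemma~\ref{lem:zyg} twice,
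\[
|u_b-u_a|\le\tfrac14|u(t_a+4\tau)-u_a|+C\tau\le\tfrac12|u_a|+C\tau.
\]
Hence $|u_a|\le C\tau$, and so $|u_b|\le C\tau$. The intervals $[t_a,t_b]$ do not overlap, so the sum of $|u_b|$ over all resets in the window is $O(1)$.

The defects therefore sum to $O(h)$. By \eqref{eq:stab} and $|z_n|\le h/2$, the error over the window is $O(h)$. \qed

\subsection{Proof of Proposition~\ref{prop:local}}

We work in the original units. Since $\sigma h\le1\le\sigma T$, the grid splits into windows $[T_{i-1},T_i]$ with lengths in $[1/\sigma,4/\sigma]$. Put $r=\rho/5$. A path of speed at most $V$ moves at most $r$ during a window.

Suppose the error at $T_{i-1}$ is at most $r$, and consider balls centered at $x(T_{i-1})$. The ball $B_{4r}$ lies in the tube throughout the window. The Euler iterates, the solution $x$ and the solution restarted from the Euler iterate all remain in $B_{2r}$.

Multiply $v$ by a smooth cutoff that equals $1$ on $B_{2r}$, vanishes outside $B_{4r}$ and has gradient at most $1/r$. This changes none of these paths, and it increases the bounds on $\|S\|$ and $\|\Omega\|$ by at most $V/r\le\sigma$. Theorem~\ref{thm:main}, applied on the window with $2\sigma$ in place of $\sigma$, gives $\eta_i\le ChK\ell/\sigma$.

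Since $B_{2r}$ is convex, the two exact solutions separate by a factor of at most $e^{\mu_+(T_i-T_{i-1})}$. By induction, the error at $T_i$ is at most
\[
\frac{ChK\ell}\sigma\sum_{l\le i}e^{\mu_+(T_i-T_l)}\le ChKG_T\ell\le r,
\]
so the induction continues to time $T$. \qed

% ============================================================
\section{Complete Proofs: Lower Bounds}
\label{app:lower}
% ============================================================

The upper bounds in Theorem~\ref{thm:sharp} follow from Theorem~\ref{thm:main} with $\sigma=1$ and $K\le2$. The field $v=t\be_1$ has error $1/(2N)$, which settles $d\le2$. For the remaining lower bound it suffices to treat $d=3$, since further coordinates can be given zero velocity. We write $[a]$ for the antisymmetric matrix of $y\mapsto a\times y$.

\subsection{The Trajectory}

Fix $J\ge1$. Put $\lambda_j=2\pi4^{J+j}$ for $1\le j\le J$, and $\lambda=\lambda_J=2\pi16^J$. For $z\in\R$ define
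\[
P_j(z)=\prod_{l\le j}\Big(1+\frac{\ii\cos\lambda_lz}{\sqrt J}\Big),\qquad
\kappa_j(z)=\cos(\lambda_jz)\operatorname{Re}P_{j-1}(z),\qquad\kappa=\sum_{j\le J}\kappa_j,
\]
with $P_0=1$. Since $|P_j|\le(1+1/J)^{J/2}<2$,
\begin{equation}
|\kappa_1+\dots+\kappa_j|=\sqrt J\,|\operatorname{Im}P_j|\le2\sqrt J.
\label{eq:partial}
\end{equation}
The sums $\sum_l\epsilon_l\lambda_l$ with $\epsilon_l\in\{-1,0,1\}$ are distinct. So each $\cos\lambda_jz$ has Fourier coefficient $1$ in $\kappa=\sqrt J\operatorname{Im}P_J$. By Bessel's inequality, the mean of $\kappa^2$ over the period $4^{-J-1}$ is at least $J/2$.

The function $q=\operatorname{Re}P_{j-1}$ has frequencies at most $\lambda_j/3$, so Bernstein's inequality gives $|q^{(r)}|\le2(\lambda_j/3)^r$ for all $r\ge0$. Hence $|\kappa_j^{(r)}|\le C\lambda_j^r$ for $r\le3$. Also
\[
b_j=\operatorname{Re}\sum_{r\ge0}(-1)^r(\ii\lambda_j)^{-r-1}e^{\ii\lambda_jz}q^{(r)}
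\]
satisfies $b_j'=\kappa_j$ and $|b_j|\le3/\lambda_j$. Put $b=\sum_jb_j$, so that $|b|\le4^{-J}$. Define
\[
\Gamma(z)=\Big(z,\int_0^zb,\ 0\Big),\qquad u=\Gamma'=(1,b,0),\qquad\bt=\frac u{\|u\|},\qquad\bn=\be_3\times\bt,\qquad\theta=\frac\kappa{2\sqrt J}.
\]
Then $|\theta|\le1$, and $|\theta^{(r)}|+\|\bt^{(r)}\|\le C\lambda^r$ for $r\le3$.

\subsection{The Velocity Field}

For $x\in\R^3$ put $z=x_1$ and $\xi=x-\Gamma(z)$, so that $\nabla\xi=I-u\be_1^\top$. Let $\phi:\R^3\to[0,1]$ be a fixed smooth function that equals $1$ for $\|y\|\le1/2$ and $0$ for $\|y\|\ge1$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, with
\[
\chi(r)=1\ \text{ for }r\le r_0:=\lambda^{-2}e^{-\lambda},\qquad\chi(r)=0\ \text{ for }r\ge\lambda^{-2},\qquad|r\chi'(r)|\le2/\lambda.
\]
Define the smooth autonomous field $v=v^0+v^1$ by
\[
v^0=\be_1+\sum_{j\le J}\phi(\lambda_j\xi)f_j,\qquad f_j=\big(-\kappa_j(z)\xi_2,\ b_j(z),\ 0\big),\qquad
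v^1=\chi(\|\xi\|)\,\theta'(z)\,\bt(z)\times\xi.
\]
Since $v(\Gamma(z))=u(z)$, the curve $\Gamma$ is an exact solution.

\begin{lemma}
\label{lem:field}
There is a universal $C_1\ge1$ such that, on all of $\R^3$,
\[
\|v\|\le C_1,\qquad\|S\|\le C_1,\qquad\|\Omega\|\le C_1\lambda,\qquad\|\Omega v\|\le C_1\sqrt J.
\]
\end{lemma}

\begin{proof}
Only the indices with $\lambda_j\|\xi\|\le1$ contribute to $v^0$. For these, $\|f_j\|\le C/\lambda_j$ and $\|\nabla(\phi(\lambda_j\xi))\|\le C\lambda_j^2\|\xi\|$. Moreover
\[
\nabla f_j=\kappa_j[\be_3]+(\kappa_jb-\kappa_j'\xi_2)\,\be_1\be_1^\top.
\]
So the $j$th term of $v^0$ has Jacobian $\phi(\lambda_j\xi)\kappa_j[\be_3]+O(\lambda_j\|\xi\|+4^{-J})$. The errors sum to $O(1)$ over the contributing indices, which gives
\[
\nabla v^0=\Big(\sum_j\phi(\lambda_j\xi)\kappa_j\Big)[\be_3]+O(1).
\]
As $j$ increases, the weights $\phi(\lambda_j\xi)$ equal $1$, then take at most one intermediate value, and then vanish. By \eqref{eq:partial}, $\|\nabla v^0\|\le C\sqrt J$.

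On the support of $v^1$ we have $\|\xi\|\le\lambda^{-2}$, so $\|v^1\|\le C/\lambda$. Since $\bt\times u=0$, we have $[\bt]\nabla\xi=[\bt]$. Differentiating $\theta'\bt$ contributes $O(\lambda^2\|\xi\|)=O(1)$ to $\nabla v^1$. Differentiating $\chi$ contributes $O(\lambda\|\xi\|\,|\chi'|)=O(1)$. Thus
\[
\nabla v^1=\chi\theta'[\bt]+O(1).
\]
The first three bounds follow. For the last one, note that $\|v-u(z)\|\le C\sqrt J\lambda^{-2}+C/\lambda\le C/\lambda$ wherever $\chi\ne0$. Hence $\chi\theta'\,\bt\times v=\chi\theta'\,\bt\times(v-u)=O(1)$.
\end{proof}

Fix $T_*=4^{-a}$, where $a$ is a universal integer with $C_1T_*\le1$. The field $T_*v$ has speed and strain at most $1$, and it has $W\le\lambda$ and $M_\Omega\le\sqrt J$. Integrating $T_*v$ on $[0,1]$ in $N$ steps is the same as integrating $v$ on $[0,T_*]$ with step $h=T_*/N$. We analyze the latter problem, starting from $\Gamma(0)$.

\subsection{Proof of Theorem~\ref{thm:sharp}}

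Assume that $J$ is at least a large universal constant $J_0\ge a$, and that $N\ge e^{2\lambda}$.

\textbf{Step 1: the principal error term is large.} Along $\Gamma$ the Jacobian is
\[
A=\kappa[\be_3]+\theta'[\bt]+\kappa b\,\be_1\be_1^\top.
\]
Let $g'=Ag+u'$ with $g(0)=0$. The symmetric part of $A$ is bounded and $\|u'\|\le2\sqrt J$, so $\|g\|\le C\sqrt J$ on $[0,T_*]$.

Consider the unit vector $p=\sin\theta\,\bn-\cos\theta\,\be_3$. From $\bt\times\bn=\be_3$, $\bt\times\be_3=-\bn$ and $\bn'=\frac\kappa{1+b^2}\be_3\times\bn$ we get
\[
p'=\theta'\,\bt\times p+\frac\kappa{1+b^2}\,\be_3\times p,\qquad\text{so}\qquad\|p'+A^\top p\|\le2|\kappa b|\le4\sqrt J\,4^{-J}.
\]
Since $|\theta|\le1$, we have $\kappa\sin\theta\ge\kappa\theta/2$. Together with $\|u\|\le2$, this gives
\[
\langle p,g\rangle'=\langle p'+A^\top p,g\rangle+\frac{\kappa\sin\theta}{\|u\|}\ge\frac{\kappa^2}{8\sqrt J}-C.
\]
The interval $[0,T_*]$ consists of whole periods of $\kappa$. Integrating over it yields
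\begin{equation}
\|g(T_*)\|\ge T_*\sqrt J/16-C.
\label{eq:glarge}
\end{equation}

\textbf{Step 2: Euler's method follows the principal term.} Put $y_n=\Gamma(t_n)-\frac h2g(t_n)$. On the segment from $\Gamma(t_n)$ to $y_n$ we have $\|\xi\|\le Ch\sqrt J<r_0$, because $h\le e^{-2\lambda}$. All cutoffs equal $1$ there, so
\[
v=u-\kappa\xi_2\be_1+\theta'\,\bt\times\xi\qquad\text{and}\qquad\|\nabla^2v\|\le C\lambda^3.
\]
Also $\|A\|\le C\lambda$ and $\|A'\|\le C\lambda^2$, so $\|g''\|+\|u''\|\le C\lambda^3$. Taylor expansion at $t_n$ gives
\begin{align*}
y_{n+1}-y_n&=hu+\tfrac{h^2}2(u'-g')+O(h^3\lambda^3),\\
hv(y_n)&=hu-\tfrac{h^2}2Ag+O(h^3\lambda^3J).
\end{align*}
Since $u'-g'=-Ag$, the defects of $(y_n)$ are $O(h^3\lambda^4)$. By Lemma~\ref{lem:field}, $\|I+h\nabla v\|^2\le1+Ch+Ch^2\lambda^2\le1+Ch$ everywhere. Therefore $\|\hat x_N-y_N\|\le Ch^2\lambda^4\le Ch$. With \eqref{eq:glarge} and $J_0$ large,
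\[
\|e_N\|\ge\tfrac h2\|g(T_*)\|-Ch\ge c\sqrt J/N.
\]

\textbf{Step 3: choice of $J$.} Let $J$ be the largest positive integer with $J\le m^2$ and $4\pi16^J\le\min\{w,\log N\}$, and let $J=0$ if there is none. By maximality,
\[
\min\Big\{m,\sqrt{\log(e+\min\{w,\log N\})}\Big\}\le C\sqrt{J+1}.
\]
If $J\ge J_0$, then $T_*v$ is admissible and $N\ge e^{2\lambda}$, so Step 2 gives the lower bound. If $J<J_0$, the field $t\be_1$ gives it. \qed

\subsection{Proof of Proposition~\ref{prop:onesided}}

Let $0<\epsilon\le1$. Choose a nondecreasing function $\eta$ that equals $0$ on $[0,1]$, is smooth on $[1,\infty)$, equals $(r-1)^5$ just to the right of $1$, and equals $1$ on $[1+\epsilon,\infty)$. Set $f=r$ and $g=0$ for $r\le1$. For $r>1$, define $f$ and $g\ge0$ by
\[
f'=(1-2\eta)\frac fr,\qquad g(r)^2=2\int_1^r\eta(s)f(s)^2\,\frac{\dd s}s.
\]
Just to the right of $1$, $g$ is $(r-1)^3$ times a smooth function. So the field with radial component $-g$ and angular component $f$ is $C^2$.

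We have $0\le f\le r$ and $(f^2+g^2)'=2(1-\eta)f^2/r$. Hence the speed is at most $1+\epsilon$, and the field is Lipschitz. In the polar frame, using $gg'=\eta f^2/r$,
\[
S=-\begin{pmatrix}g'&\eta f/r\\ \eta f/r&g/r\end{pmatrix},\qquad
\det S=\eta(1-\eta)\frac{f^2}{r^2}\ge0,\qquad
Sv=\Big(0,\ -(1-\eta)\frac{fg}r\Big).
\]
The trace of $S$ is nonpositive, so $\mu_+=0$. The vector $Sv$ vanishes outside $1\le r\le1+\epsilon$, and on that annulus $g=O(\sqrt\epsilon)$.

Now take the field $v(x/\sqrt h)$, with $\epsilon$ so small that its $M_S=O(\sqrt{\epsilon/h})$ is at most $1$. In the disc of radius $\sqrt h$ it is a rotation with angular speed $h^{-1/2}$. Start at radius $\sqrt h/2$. The exact solution keeps this radius, while each Euler step inside the disc multiplies it by $\sqrt{1+h}$. Since $\sqrt2\le(1+1/N)^{N/2}<2$, the iterates stay in the disc, and $\|e_N\|\ge(\sqrt2-1)\sqrt h/2\ge\sqrt h/5$. \qed

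% ============================================================
\section{Complete Proofs: Gaussian Noise}
\label{app:gauss}
% ============================================================

\subsection{Korn's Inequality}

We use the bound of \citet{bw} for the Beurling--Ahlfors transform: if $F\in C_c^1(\mathbb C;\mathbb C)$ and $p\ge2$, then $\|\partial F\|_{L^p}\le4(p-1)\|\bar\partial F\|_{L^p}$.

\begin{lemma}
\label{lem:korn}
Assume \eqref{eq:norm}. For $R\ge1$, $p\ge2$, all $t$ and all indices $i,l$,
\[
\|\partial_lv_i(t,\cdot)\|_{L^p(B_R)}\le Cp\,(6R)^{d/p}.
\]
\end{lemma}

\begin{proof}
For $i=l$ this follows from $\|S\|\le1$, so let $i\ne l$. Put $f=\chi v(t,\cdot)$, where the cutoff $\chi$ equals $1$ on $B_R$, vanishes outside $B_{3R}$ and has gradient at most $1/R$. The strain of $f$ has norm at most $2$.

On each plane parallel to the $(i,l)$ coordinate plane, let $F=f_i+\ii f_l$. Then
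\[
2\bar\partial F=(\partial_if_i-\partial_lf_l)+\ii(\partial_if_l+\partial_lf_i)
\]
involves only the strain, so $|\bar\partial F|\le C\mathbf 1_{B_{3R}}$. Also $|\partial_lf_i|\le|\partial F|+|\bar\partial F|$. Apply the cited inequality on each plane, integrate over the other coordinates, and use $|B_{3R}|\le(6R)^d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

Rescale as in Appendix~\ref{app:reduce}. As there, we may assume $h\le h_0$. Now $x_0=\beta Z$, with $Z$ standard Gaussian and $\beta=\sigma^2/K$, and $\Delta=d+T+\log(1+1/\beta)\ge2$.

If $T\sqrt h>1$, then $N=T/h<T^3$, and Theorem~\ref{thm:main} already gives the claim. So assume $T\sqrt h\le1$. Then $e^{\nu t}\le e^{1+\mu_+t}$ for $t\le T$. Apply Lemma~\ref{lem:shadow} on every window to the solution that starts at $x_0$. The resulting sequences agree at the ends of the windows, so they join into one sequence from $x_0$ to $x(T)$. By \eqref{eq:stab},
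\begin{equation}
\|e_N\|\le ChG_T\sqrt{\log(e+Q)},\qquad Q=h\sum_{n<N}\Lambda_n.
\label{eq:Q}
\end{equation}

Lemma~\ref{lem:rigid}(a) with $z=h\be_l$ gives $|\langle D_n(y),\be_l\rangle|\le\|D_n(h\be_l)\|+6h$ for $\|y\|\le h$. Hence
\begin{equation}
\Lambda_n\le6d+\sum_{i,l}\frac1h\int_0^h|\partial_lv_i(t_n,x_n+r\be_l)|\,\dd r.
\label{eq:Lam}
\end{equation}

Let $R_0=\sqrt{2d/\varepsilon}$. The event $\mathcal A=\{\|Z\|\le R_0\}$ has probability at least $1-\varepsilon/2$. On $\mathcal A$, the points $x_n+r\be_l$ lie in $B_R$, where $R=\beta R_0+T+1$. Since $\operatorname{div}v=\operatorname{tr}S\ge-d$, Liouville's formula bounds the density of $x_n$ by $(e^T/\beta)^d$. By H\"older's inequality and Lemma~\ref{lem:korn},
\[
\E\big[\mathbf 1_{\mathcal A}\,|\partial_lv_i(t_n,x_n+r\be_l)|\big]\le Cp\,(6Re^T/\beta)^{d/p}.
\]
Choose $p=d\log(6Re^T/\beta)$. Then $p\ge\log(6e)>2$, and the right side is at most $Cp$. Since $R/\beta\le R_0(T+1)(1+1/\beta)$, we have $p\le C\Delta^2/\varepsilon$.

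By \eqref{eq:Lam}, $\E[\mathbf 1_{\mathcal A}Q]\le CTd^2p\le C\Delta^5/\varepsilon$. Markov's inequality gives $Q\le C\Delta^5/\varepsilon^2$ with probability at least $1-\varepsilon$. Insert this into \eqref{eq:Q}. \qed

\subsection{Proof of Corollary~\ref{cor:w2}}

Along both the exact and the Euler trajectory, $\sqrt d+\|x\|$ grows by a factor of at most $e^L$. So if $\|x_0\|\le j\sqrt d$ for an integer $j\ge1$, both stay in $B_R$, where $R=e^L(j+1)\sqrt d$.

Let $v^{(j)}=\chi v$, with $\chi$ as in the proof of Lemma~\ref{lem:korn}. This field admits $\sigma=5L$ and $K\le C_Lj\sqrt d$. Its Euler error $e_N^{(j)}$ equals $e_N$ whenever $\|x_0\|\le j\sqrt d$. Corollary~\ref{cor:regimes}(C), with the smallest such $j$, gives the first claim.

Integrating the tail bound of Theorem~\ref{thm:gauss} gives
\[
\big(\E\|e_N^{(j)}\|^4\big)^{1/2}\le C_L\,j^2d\log(2dj)/N^2.
\]
Gaussian concentration gives $\mathbb P(\|x_0\|>(j-1)\sqrt d)\le Ce^{-j}$. By the Cauchy--Schwarz inequality,
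\[
\E\|e_N\|^2\le\sum_{j\ge1}\big(\E\|e_N^{(j)}\|^4\big)^{1/2}\,\mathbb P\big(\|x_0\|>(j-1)\sqrt d\big)^{1/2}\le C_L\frac{d\log(2d)}{N^2}.
\]
The pair $(\hat x_N,x(1))$ is a coupling of the two laws, which gives the Wasserstein bound. \qed

\end{document}
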